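# A Dichotomy for the Outcomes of Recursively Balanced Policies under Pairwise Rules

Claude

*Autonomous unpublished manuscript*

**Abstract.** Aziz, Walsh and Xia characterized the allocations that sincere picking produces under three classes of policies: recursively balanced, strict alternation and balanced alternation. Each class is defined by a *pairwise rule*, which lists the ways in which two agents may be ordered over the $k$ rounds. We treat every pairwise rule on recursively balanced policies, for strict preferences. For a recursively defined family of *tame* rules, we characterize the outcomes by a forbidden structure that generalizes a directed cycle. The three known characterizations are special cases. We then show that this family is the limit of tractability. For every fixed $k$ and every fixed rule, deciding whether a given allocation is an outcome is in P if the rule is tame, and is NP-complete otherwise. For example, if each agent must precede each other agent in exactly half of the rounds, the problem is in P for two or four rounds and NP-complete for every larger even number.

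## 1 Introduction

In sequential allocation, a *policy* prescribes an order of turns, and the agent whose turn it is takes her favourite remaining item. An organizer often commits only to a class of policies. It is then natural to ask which allocations the class can produce.

Brams and King [6] answered this question for unrestricted policies. Aziz, Walsh and Xia [3] answered it for *recursively balanced* policies, in which every agent picks once per round. They also answered it for two subclasses: *strict alternation*, which repeats one order, and *balanced alternation*, which reverses the order after each round.

Membership in each of these three classes can be checked two agents at a time. The same is true of many other fairness requirements. One may ask that nobody pick behind the same rival in every round, or that any two agents be ahead of each other equally often. This paper determines how far the characterizations of [3] extend among all such requirements.

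Let $A$ be a set of $n$ agents, each with a strict ranking of $kn$ items, and let $K=\{1,\dots,k\}$ be the set of rounds. All policies in this paper are recursively balanced. A policy is therefore a tuple $(<_i)_{i\in K}$ of linear orders of the agents, where $u<_i v$ means that $u$ picks before $v$ in round $i$.

The *pattern* of two distinct agents is the vector $\sigma(u,v)\in\{+,-\}^K$ whose $i$-th entry is $+$ exactly when $u<_i v$. A *type* is a pair $\{r,-r\}$ of opposite patterns, and $\tau(u,v)$ is the type containing $\sigma(u,v)$. A *rule* is a nonempty set $R\subseteq\{+,-\}^K$ with $R=-R$. An *$R$-policy* is a policy all of whose patterns lie in $R$.

The full rule $\{+,-\}^K$ gives all recursively balanced policies. The single types $\pm(+,+,+,\dots)$ and $\pm(+,-,+,\dots)$ give strict and balanced alternation.

**Example 1.** Let four rounds have the orders $abc$, $bac$, $cab$, $cba$. Then $\sigma(a,b)=(+,-,+,-)$ and $\sigma(a,c)=\sigma(b,c)=(+,+,-,-)$. Every agent is ahead of every other agent exactly twice, although the policy is not an alternation of either kind.

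For a fixed rule $R$, and hence fixed $k$, we study the following problem of [3].

- **PossibleAssignment$(R)$.** The input consists of the agents, their rankings and an allocation $M$ of all items. Is $M$ the outcome of some $R$-policy?

**Contributions.** We define *tame* rules and characterize their outcomes (Theorem 1). This contains the three characterizations of [3, Theorems 1–3], and it gives a polynomial-time algorithm for each fixed tame rule.

We then prove that PossibleAssignment$(R)$ is NP-complete for **every** rule that is not tame (Theorem 5). Unless NP = coNP, the outcomes of such a rule cannot be characterized by the absence of a short, efficiently checkable obstruction. Given the list of patterns of a rule, we can find in polynomial time either a proof of tameness or a proof of hardness (Corollary 2). Table 1 shows some consequences.

| Requirement on every two agents | PossibleAssignment | Source |
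|---|---|---|
| None | in P | [3] |
| Their order never changes | in P | [3] |
| Their order changes after every round | in P | [3] |
| Each is ahead at least once ($k\ge2$) | in P for $k=2$; NPC for $k\ge3$ | Thm. 6 |
| Their order changes at most once | in P for $k\le2$; NPC for $k\ge3$ | Thm. 6 |
| Each is ahead $k/2$ times ($k$ even) | in P for $k\le4$; NPC for $k\ge6$ | Thm. 6 |
| One of them is ahead exactly once | NPC for $k=3$; in P otherwise | Thm. 6 |
| **Any fixed rule** | **in P if tame; NPC otherwise** | Thm. 5 |

*Table 1. Recognizing the outcomes of classes of recursively balanced policies. NPC means NP-complete.*

**Related Work.** The closest work is [3]. Later papers study sequenceable allocations under additive preferences [7], the welfare attainable by classes of policies [2], and the fairness of individual recursively balanced policies [8]. In combinatorics, $R$-policies appear as $\mathcal P$-cliques of partite patterns in ordered matchings [10].

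Our problem amounts to completing $k$ linear orders from partial information. Bodirsky et al. [5] classify constraint satisfaction over first-order expansions of algebraic powers of $(\mathbb Q;<)$. There the input chooses which tuples to constrain, whereas our rule binds every pair. Bodirsky and Elsheikh [4] prove hardness of completing two orders while avoiding a fixed set of permutation patterns.

Two ingredients of our positive result have classical origins. Lemma 2 is a variant of Gallai's decomposition of edge colourings without rainbow triangles [11]. Dewji et al. [9] prove a decomposition of this kind for permutations whose inversion sets partition all pairs. The split-and-recurse form of our algorithm follows the tree-building algorithm of Aho et al. [1]. The only outside results used in our proofs are the NP-completeness of 3-SAT and a theorem of Seinsche [12], stated in Section 4.

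## 2 Characterization of Outcomes under Tame Rules

We begin with two conditions from [3] on an allocation $M$.

**Condition 1.** Every agent receives $k$ items.

Write $p_a^i$ for the $i$-th best item, according to $a$, in the bundle of $a$.

**Condition 2.** For all agents $a,b$ and all $i<j$, agent $a$ prefers $p_a^i$ to $p_b^j$.

A *system* $G$ is a finite set of agents with a loopless digraph $D_i$ for each round $i$. An *$R$-solution* of $G$ is an $R$-policy with $u<_i v$ for every arc $u\to v$ of every $D_i$. The *envy system* $E_M$ has the arc $a\to b$ in round $i$ when $b$ prefers $p_a^i$ to $p_b^i$. The next lemma is implicit in [3].

**Lemma 1.** *An $R$-policy produces $M$ if and only if Conditions 1 and 2 hold and the policy is an $R$-solution of $E_M$.*

*Proof.* Suppose the policy produces $M$. Each agent $b$ takes $k$ items in decreasing order of preference, so she takes $p_b^i$ in round $i$. She prefers it to every item taken later. This gives Condition 2 and all the arc constraints.

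Conversely, suppose all picks before the turn of $b$ in round $i$ are as prescribed by the items $p_a^j$. Apart from $p_b^i$, the remaining items belong to later rounds or to later agents of round $i$. She prefers $p_b^i$ to the former by Condition 2, and to the latter by the arc constraints. Induction on the turns finishes the proof. ∎

For $B\subseteq K$, let $r^B$ be the pattern $r$ with the signs in $B$ changed. Transitivity in each round gives
$$\sigma(u,w)=r,\quad \sigma(u,v)=r^B,\quad \sigma(v,w)=r^C\quad\Longrightarrow\quad B\cap C=\emptyset. \tag{1}$$
In particular, if $\sigma(u,v)=\sigma(v,w)$, then $\sigma(u,w)$ is the same pattern.

We will often use *substitution*. Partition the agents into blocks, and take an $R$-policy on the set of blocks and an $R$-policy within each block. In each round, list the blocks in their order and the members of each block in theirs. The result is an $R$-policy.

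**Definition 1.** The *tame* rules, on arbitrary finite sets of rounds, are those generated by the following steps.

- **(T1)** A single type is tame.
- **(T2)** If $R_1$ and $R_2$ are tame rules on disjoint nonempty sets of rounds, then $R_1\times R_2$ is tame.
- **(T3)** Let $R$ be the union of a family of tame proper subsets, called *lines*. Then $R$ is tame if
  - (a) any two distinct types of $R$ lie on exactly one line, and
  - (b) whenever an $R$-policy on three or four agents gives different types to all pairs, these types lie on one line.

Under (T3), distinct lines share at most one type, and the types among any three agents of an $R$-policy lie on a line.

**Lemma 2.** *Let $R$ be obtained by (T3). For every $R$-policy on at least two agents, there are a line $L$ and a partition into at least two blocks with the following property: for $u,v$ in different blocks, $\sigma(u,v)$ lies in $L$ and depends only on their blocks.*

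*Proof.* For a line $L$, let $H_L$ be the graph joining two agents when their type is not on $L$. Suppose $uu'$ is an edge and $x$ is in another component. The types among $x,u,u'$ lie on a line other than $L$. Since $\tau(x,u)$ and $\tau(x,u')$ also lie on $L$, they are equal. If the two patterns were opposite, (1) would put $\tau(u,u')$ on $L$. Hence $\sigma(x,u)=\sigma(x,u')$.

Patterns between components therefore depend only on the components. It suffices to prove that some $H_L$ is disconnected. We use induction on the number of agents, the case of two being clear.

Suppose every $H_L$ is connected, and fix an agent $v$. The types at $v$ do not all lie on one line, since otherwise $v$ would be isolated in the graph of that line. By induction, some $H_L-v$ has components $C_1,\dots,C_q$ with $q\ge2$. Let $\gamma_{jl}$ be the type between $C_j$ and $C_l$, which lies on $L$. Since $H_L$ is connected, each $C_j$ contains an agent $u_j$ such that $t_j=\tau(v,u_j)$ is not on $L$.

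For $j\ne l$, let $L_{jl}$ be the line through $t_l$ and $\gamma_{jl}$. For every $x\in C_j$, the triple $v,x,u_l$ shows that $\tau(v,x)$ lies on $L_{jl}$. If two different types occurred between $v$ and $C_j$, then $L_{jl}$ would not depend on $l$. It would contain all types from $v$ to $C_j$. It would also contain those from $v$ to each $C_l$, because $L_{jl}$ contains $t_j$ and $\gamma_{jl}$ and so equals $L_{lj}$. This is impossible.

Thus the types at $v$ are exactly $t_1,\dots,t_q$. Some three of them, say $t_1,t_2,t_3$, are not on a line. If $\gamma_{12}=\gamma_{13}$, the line through this type and $t_1$ would contain $t_2$ and $t_3$. By symmetry, $\gamma_{12},\gamma_{13},\gamma_{23}$ are distinct. They lie on $L$, while $t_1,t_2,t_3$ do not. So $v,u_1,u_2,u_3$ have six different types that are not on a line, contrary to (b). ∎

We can now define the obstruction. Write $G[Y]$ for the subsystem induced by $Y$. To *contract* a set of agents is to identify them and delete the resulting loops. For a pattern $r$, let $G_r$ be the union of the digraphs $D_i$ with $r_i=+$ and the reverses of those with $r_i=-$.

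**Definition 2.** Fix a derivation of a tame rule $R$. A set $Y$ of at least two agents is an *$R$-knot* of $G$ in the following cases, according to the last step of the derivation.

- **(T1)** $R=\{r,-r\}$, and $Y$ is the vertex set of a directed cycle of $G_r$.
- **(T2)** $R=R_1\times R_2$, and $Y$ is an $R_1$-knot or an $R_2$-knot in the corresponding rounds.
- **(T3)** For every line $L$, the system $G[Y]$ can be reduced to one agent by repeatedly contracting an $L$-knot of the current system.

Whether $Y$ is a knot depends only on $G[Y]$.

**Condition 3.** The envy system $E_M$ has no $R$-knot.

**Theorem 1.** *Let $R$ be tame. An allocation $M$ is the outcome of an $R$-policy if and only if it satisfies Conditions 1, 2 and 3.*

*Proof.* By Lemma 1, it suffices to show that a system has an $R$-solution exactly when it has no $R$-knot. Both directions use induction on the derivation.

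*The "only if" direction.* A *weak $R$-solution* is a partition into blocks, together with an $R$-solution of the system obtained by contracting each block. We show that every $R$-knot $Y$ lies within one block of every weak $R$-solution. Singleton blocks then give the claim.

For (T1), the relation $\sigma=r$ linearly orders the blocks. All arcs of $G_r$ between blocks go forward, so a cycle stays within one block. For (T2), restrict the weak solution to the rounds of the relevant factor.

For (T3), suppose $Y$ meets at least two blocks. Apply Lemma 2 to the policy on these blocks. This gives a line $L$ and a weak $L$-solution of $G[Y]$ with at least two blocks. By induction, every $L$-knot lies within one of them, so contracting it leaves a weak $L$-solution with the same number of blocks. No sequence of such contractions reaches a single agent, a contradiction.

*The "if" direction.* We give a procedure that returns a solution or a knot. For (T1), it finds a directed cycle or a topological order of $G_r$. In the second case it uses that order in the rounds with $r_i=+$ and its reverse in the others. For (T2), it treats the two factors separately.

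For (T3), a system with one agent is trivially solved. On a larger system, the procedure does the following.

1. For each line $L$, start from the given system. Call the procedure for $L$, contract the knot returned, and repeat until a solution is returned.
2. If every line ends with a single agent, return the whole agent set. It is an $R$-knot by definition.
3. Otherwise, some line has produced a weak $R$-solution with at least two blocks. Call the procedure for $R$ on each block. If any call returns a knot, return it. If not, combine the solutions by substitution.

The blocks in step 3 are proper subsets, so the procedure terminates. ∎

**Corollary 1.** *PossibleAssignment$(R)$ is in P for every fixed tame rule. If a derivation tree of $R$ has $s$ nodes and at most $d$ nested uses of (T3), then Condition 3 can be tested on $E_M$ in time $O(skn^{2d+2})$.*

*Proof.* Step (T1) takes time $O(kn^2)$, and (T2) adds the costs of its factors. In (T3), at most $n-1$ sets of two or more agents are processed. Each needs at most $n$ calls per line, with overhead $O(kn^2)$ per call. Each nested use of (T3) thus contributes a factor of at most $n^2$. ∎

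The three classes of [3] have $d=0$. For the two alternation rules, $G_r$ is the graph whose acyclicity is required there. The full rule is a product of $k$ one-round rules. For it, Condition 3 says that every $D_i$ is acyclic, which takes the place of Pareto optimality in [3].

**Example 2.** The four-round rule "each is ahead twice" is tame, as shown in Section 5. It has one line for each way of pairing up the rounds, requiring paired rounds to be reverses of each other. A set of at least two agents is a knot when, for each pairing $\{i,j\},\{i',j'\}$, it collapses to one agent under repeated contraction of cycles of $D_i\cup D_j^{-1}$ and of $D_{i'}\cup D_{j'}^{-1}$.

## 3 General Complexity Results

PossibleAssignment$(R)$ is always in NP. Let $\mathrm{Order}(R)$ be the problem of deciding whether a system has an $R$-solution.

**Lemma 3.** *$\mathrm{Order}(R)$ and PossibleAssignment$(R)$ are equivalent under polynomial-time many-one reductions.*

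*Proof.* Lemma 1 gives one reduction. For the other, start from a system and keep its agents.

**Items:** An item $o_{a,i}$ for each agent $a$ and round $i$. The allocation $M$ gives it to $a$.

**Preferences:** Everyone ranks items of earlier rounds above items of later rounds. Within round $i$, agent $b$ ranks first the items $o_{a,i}$ with $a\to b$ in $D_i$, then $o_{b,i}$, and then the others.

Conditions 1 and 2 hold, and $E_M$ is the given system. ∎

For $r\in R$, let $F(r)=\{B\subseteq K:r^B\in R\}$. This family contains $\emptyset$ and $K$, which we call *trivial*, and it is closed under complements. An *atom at $r$* is a minimal nonempty member of $F(r)$.

Reversing a round in all patterns and in all arcs does not change solvability. We may therefore assume that any one chosen pattern of $R$ is all plus.

Suppose $r\in R$ is all plus, and let $\alpha,\beta$ be disjoint atoms at $r$. Consider a system on a set $Z$ with two partitions
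$$Z=Z_\alpha^-\sqcup Z_\alpha^+=Z_\beta^-\sqcup Z_\beta^+.$$
A solution *respects $\alpha$* if all of $Z_\alpha^-$ precedes all of $Z_\alpha^+$ in every round of $\alpha$. Respecting $\beta$ is defined in the same way. The system is a *switch* if some $R$-solution respects $\alpha$, some $R$-solution respects $\beta$, and none respects both.

**Lemma 4.** *If $R$ has a switch, then PossibleAssignment$(R)$ is NP-complete.*

*Proof.* We reduce 3-SAT, with three distinct variables per clause, to $\mathrm{Order}(R)$. Number the variables and the clauses.

**Agents:** For each occurrence $g=(y,c)$ of a variable $y$ in a clause $c$, take a copy $Z(g)$ of the switch, with its arcs.

**Frame arcs:** For $g=(y,c)$ and $g'=(y',c')$, put all arcs from $Z(g)$ to $Z(g')$

- in the rounds of $\alpha$, if $y<y'$;
- in the rounds of $\beta$, if $c<c'$;
- in the remaining rounds, if $g$ is lexicographically smaller than $g'$.

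**Variable arcs:** For every ordered pair $g,g'$ of opposite occurrences of one variable, put all arcs from $Z_\alpha^-(g)$ to $Z_\alpha^+(g')$ in the rounds of $\alpha$.

**Clause arcs:** For a clause with occurrences $g_0,g_1,g_2$, put all arcs from $Z_\beta^-(g_j)$ to $Z_\beta^+(g_{j+1})$ in the rounds of $\beta$, with indices modulo 3.

Let $g$ be lexicographically smaller than $g'$, and let $u\in Z(g)$ and $v\in Z(g')$. The frame arcs force $\sigma(u,v)$ to be plus outside $\alpha$ if $y=y'$, and plus outside $\beta$ if $y<y'$. Since $\alpha$ and $\beta$ are atoms, every policy obeying the frame arcs satisfies
$$\sigma(u,v)\in R\iff \sigma(u,v)\text{ is constant on }\alpha\text{ and constant on }\beta. \tag{2}$$

Suppose the system has a solution. If the copy $Z(g)$ does not respect $\alpha$, choose $u_g\in Z_\alpha^-(g)$, $v_g\in Z_\alpha^+(g)$ and $i\in\alpha$ with $v_g<_i u_g$. Suppose the copies of two opposite occurrences $g,g'$ both fail to respect $\alpha$. Then $v_g<_i u_g<_i v_{g'}$, so by (2) the agent $v_g$ precedes $v_{g'}$ throughout $\alpha$. By symmetry $v_{g'}$ precedes $v_g$ throughout $\alpha$, which is impossible.

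The same argument around the three occurrences of a clause shows that one of their copies respects $\beta$. That copy does not respect $\alpha$. Choosing one such occurrence in each clause gives a set of literals with no opposite pair, so the formula is satisfiable.

Conversely, take a satisfying assignment and select one true occurrence in each clause. Give the selected copies a solution respecting $\beta$, and the others a solution respecting $\alpha$. The frame arcs leave two kinds of interleaving to be specified.

- In the rounds of $\alpha$, order the copies belonging to one variable as follows. First come the sets $Z_\alpha^-$ of the unselected copies, then the selected copies, and then the sets $Z_\alpha^+$ of the unselected copies. Within each group, list the copies in a fixed order. The variable arcs hold because opposite occurrences are never both selected.
- In the rounds of $\beta$, order the copies of a clause with selected occurrence $g_j$ as $Z_\beta^-(g_j),\ Z(g_{j+1}),\ Z(g_{j+2}),\ Z_\beta^+(g_j)$. The clause arcs hold.

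Within each listed set, use the order of its own solution. Every copy then retains that solution. All patterns between copies lie in $R$ by (2). ∎

Call $R$ *closed* if, for every $r\in R$, the union of any two disjoint members of $F(r)$ is in $F(r)$.

**Theorem 2.** *If $R$ is not closed, then PossibleAssignment$(R)$ is NP-complete.*

*Proof.* Choose $r\in R$ and disjoint $\alpha,\beta\in F(r)$ with $r^{\alpha\cup\beta}\notin R$ and with $|\alpha|+|\beta|$ minimum. Both sets are nonempty. Suppose $B\in F(r)$ is a nonempty proper subset of $\alpha$. Minimality gives $r^{B\cup\beta}\in R$. Then $\alpha\setminus B$ and $\beta$ form a smaller counterexample at $r^B$. So $\alpha$ is an atom, and likewise $\beta$.

Make $r$ all plus. Take two agents with the arc $u\to v$ in every round outside $\alpha\cup\beta$. Set $Z_\alpha^-=Z_\beta^-=\{v\}$. The choices $\sigma(u,v)=r^\alpha$ and $\sigma(u,v)=r^\beta$ respect $\alpha$ and $\beta$, respectively. Respecting both would require $r^{\alpha\cup\beta}$. This is a switch. ∎

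Let $\Gamma_r$ be the graph on the atoms at $r$ in which two atoms are adjacent when they are disjoint. Write $P_4$ for the path on four vertices.

**Theorem 3.** *If some $\Gamma_r$ has an induced $P_4$, then PossibleAssignment$(R)$ is NP-complete.*

*Proof.* Make $r$ all plus, and let the path be $B,\alpha,\beta,C$. Consecutive sets are disjoint, while $B\cap\beta$, $\alpha\cap C$ and $B\cap C$ are nonempty. Take three agents $u,v,w$ with the arcs

- $u\to v$ in every round outside $B$;
- $v\to w$ in every round outside $C$;
- $w\to u$ in one round of $B\cap C$.

Set $Z_\alpha^-=\{u,v\}$ and $Z_\beta^-=\{u\}$.

Substitution gives an $R$-policy with $\sigma(v,w)=r$ and $\sigma(u,v)=\sigma(u,w)=r^B$. It is a solution respecting $\alpha$. Similarly, $\sigma(u,v)=r$ and $\sigma(u,w)=\sigma(v,w)=r^C$ give a solution respecting $\beta$.

In a solution respecting both, the minus signs of $\sigma(u,v)$ lie in $B\setminus\beta$. This is a proper subset of an atom, so $\sigma(u,v)=r$. The minus signs of $\sigma(v,w)$ lie in $C\setminus\alpha$, so $\sigma(v,w)=r$ as well. Then $u$ precedes $w$ in every round, which violates the third arc. Hence the system is a switch. ∎

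## 4 Closed Rules

Call a rule *regular* if it is closed, has at least two types, and no $\Gamma_r$ has an induced $P_4$. These are the rules that remain to be classified. A *product* is a rule $R_1\times R_2$, where $R_1$ and $R_2$ are rules on complementary nonempty subsets of $K$. The *lines* of a regular rule are the inclusion-maximal products contained in it.

We use Seinsche's theorem [12]: a connected graph with at least two vertices and no induced $P_4$ has a disconnected complement.

**Lemma 5.** *Let $R$ be regular.*

1. *Any two distinct types of $R$ lie on exactly one line.*
2. *The types among any three agents of an $R$-policy lie on a line.*
3. *If $R_1\times R_2$ is a line, then $\mathrm{Order}(R_1)$ and $\mathrm{Order}(R_2)$ reduce to $\mathrm{Order}(R)$.*

*Proof.* Fix $r\in R$. If $C\subseteq B$ are in $F(r)$, then so is $B\setminus C$, as it is the complement of the disjoint union $C\cup(K\setminus B)$. Hence the members of $F(r)$ are exactly the disjoint unions of atoms. For nontrivial $B\in F(r)$, put
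$$R_B=\{r^C|_B:C\in F(r),\ C\subseteq B\},\qquad P(B)=R_B\times R_{K\setminus B}.$$
Both factors are closed under negation, and $P(B)\subseteq R$ because $R$ is closed. Every product in $R$ that contains $r$ and splits the rounds as $B,K\setminus B$ is contained in $P(B)$.

The atoms inside $B$ are adjacent in $\Gamma_r$ to all atoms inside $K\setminus B$, and both kinds exist. So they all lie in one component $Q(B)$. For a component $Q$, define
$$L_Q=\{r,-r\}\cup\{r^C:C\in F(r)\text{ nontrivial},\ Q(C)=Q\}.$$
These sets cover $R$ and meet pairwise only in $\{r,-r\}$. Also $P(B)\subseteq L_{Q(B)}$: if $r^C\in P(B)$ and $C$ is nontrivial, then $C$ contains an atom lying inside $B$ or inside $K\setminus B$.

We claim that each $L_Q$ is a product. Since $R$ has at least two types, $K$ is not an atom. Any atom of $Q$ therefore extends to a partition of $K$ into at least two atoms, all in $Q$. By Seinsche's theorem, $Q$ splits into nonempty parts $Q_1,Q_2$ such that every atom of $Q_1$ is disjoint from every atom of $Q_2$.

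Let $K_j$ be the union of the atoms in $Q_j$. The sets $K_1,K_2$ are disjoint and nonempty. The partition just mentioned shows that they cover $K$ and that each is a disjoint union of atoms. So $K_1\in F(r)$ and $Q(K_1)=Q$. Any $C$ with $Q(C)=Q$ is a disjoint union of atoms of $Q$, each lying inside $K_1$ or $K_2$. Hence $L_Q=P(K_1)$, as claimed.

The lines through $r$ are therefore exactly the sets $L_Q$, which proves part 1.

For part 2, only the case of three different types remains. By (1), the patterns are $r,r^B,r^C$ with $B,C$ disjoint and nontrivial. All three lie in $P(B)$.

For part 3, choose $r$ on the line and let $B$ be the set of rounds of $R_1$. By maximality the line is $P(B)$, so $R_1=R_B$. Given a system on the rounds $B$, number its agents. In each round $i\notin B$, add arcs forcing increasing order if $r_i=+$ and decreasing order otherwise. If $u$ is numbered below $v$, then $\sigma(u,v)$ must agree with $r$ outside $B$. It therefore lies in $R$ exactly when its restriction to $B$ lies in $R_1$. The argument for $R_2$ is symmetric. ∎

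Lemma 5 gives requirement (a) of (T3), and requirement (b) for three agents. A failure of (b) for four agents is the last source of hardness.

**Theorem 4.** *Let $R$ be regular. If some $R$-policy on four agents has six different types that do not lie on one line, then PossibleAssignment$(R)$ is NP-complete.*

The appendix contains the proof. We can now complete the classification.

**Theorem 5.** *For every $k$ and every rule $R$ on $k$ rounds, PossibleAssignment$(R)$ is in P if $R$ is tame, and is NP-complete otherwise.*

*Proof.* Corollary 1 covers the tame rules. For the others we use induction on $k$. The only rule with $k=1$ is tame.

Let $R$ be a rule that is not tame. It has at least two types, so by Theorems 2 and 3 we may assume that it is regular. If a factor of some line is not tame, hardness follows from the induction hypothesis, Lemma 5(3) and Lemma 3.

Otherwise, every line is tame by (T2), and hence is a proper subset of $R$. By Lemma 5, the lines cover $R$, satisfy (a), and satisfy (b) for three agents. Since $R$ is not tame, (b) fails for four agents. Theorem 4 applies. ∎

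**Corollary 2.** *Given $R$ as a list of patterns, one can in time polynomial in $k$ and $|R|$ either find a derivation of tameness or certify that PossibleAssignment$(R)$ is NP-complete.*

*Proof.* Follow the preceding proof, recursing on one pair of factors of each line. Stop at a single type, or when Theorem 2, 3 or 4 applies. Each $F(r)$ has $|R|$ members, the lines are the sets $L_Q$, and a four-agent policy is specified by six patterns. So each call takes polynomial time, apart from the recursion.

For a rule with $N$ types, the recursion has at most $N^2$ leaves. Indeed, if the factors of a line $L$ have $N_1$ and $N_2$ types, then $L$ has $N_L=2N_1N_2$ types. By induction it contributes at most $N_1^2+N_2^2\le N_L(N_L-1)$ leaves. By Lemma 5(1), these bounds sum to $N(N-1)$. Every internal call has at least two children, so there are $O(N^2)$ calls. ∎

## 5 Particular Rules

**Theorem 6.** *PossibleAssignment has the following complexity under each of these requirements on every two agents.*

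1. *Each is ahead at least once: in P for $k=2$, and NP-complete for every $k\ge3$.*
2. *Their order changes at most once: in P for $k\le2$, and NP-complete for every $k\ge3$.*
3. *Each is ahead $k/2$ times: in P for $k\in\{2,4\}$, and NP-complete for every even $k\ge6$.*
4. *One of them is ahead exactly once: NP-complete for $k=3$, and in P for every other $k$.*

*Proof.* Any two distinct types $\pm r$ and $\pm r^B$ form the tame product $\{\pm r|_B\}\times\{\pm r|_{K\setminus B}\}$. In particular, all rules with $k\le2$ are tame.

More generally, suppose that, for every $r\in R$, any two disjoint nontrivial members of $F(r)$ are complementary. By (1), no three agents then have three different types, so (b) holds vacuously. If $R$ has more than two types, take all pairs of types as lines. This shows that $R$ is tame.

1. For $k\ge3$, let $r$ be plus exactly in rounds 1 and 2. Then $F(r)$ contains $\{1\}$ and $\{2\}$ but not their union. Apply Theorem 2.

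2. For $k\ge3$, let $r$ be all plus. Then $F(r)$ contains $\{1\}$ and $\{k\}$ but not their union. Apply Theorem 2.

3. The atoms at $r$ are the pairs consisting of one plus round and one minus round. For $k=4$ these are the only nontrivial members of $F(r)$, and disjoint ones are complementary. For $k\ge6$, take plus rounds $a,b$ and minus rounds $c,d,e$. The atoms $\{a,c\},\{b,d\},\{a,e\},\{b,c\}$ induce a $P_4$, so Theorem 3 applies.

4. For $k=3$ this is the rule of part 1. For $k\ge4$, symmetry lets us take $r$ to be plus only in round 1. The nontrivial members of $F(r)$ are the sets $\{1,j\}$ with $j\ne1$ and their complements. Two of these are disjoint only if they are complementary. ∎

## 6 Conclusions

Every class of recursively balanced policies given by a fixed pairwise rule falls into one of two cases. Either its outcomes are characterized by the absence of knots and can be recognized in polynomial time, or recognizing them is NP-complete.

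The exponent of our algorithm grows with the nesting depth of the rule, and we do not know whether one polynomial suffices for all tame rules. We have not classified pairwise requirements on policies that do not proceed in rounds, nor the item and set problems of [3] for general rules.

## Appendix: Proof of Theorem 4

We first find a fixed policy to which new agents can be added in very few ways. We then use it to encode 3-SAT. Parts 1 and 2 of Lemma 5 are used throughout. A triple of agents is *rainbow* if it has three different types.

Call an $R$-policy *rigid* if no triple has exactly two types and its types do not all lie on one line. The four-agent policy in the hypothesis is rigid. Every rigid policy has the following property.

$(*)$ *For each agent $x$, the types $\tau(x,z)$ do not all lie on one line. In particular, there are at least three of them.*

Indeed, suppose they lie on $L$, and take two other agents $z,z'$. If $\tau(x,z)=\tau(x,z')$, then $\tau(z,z')$ is the same type. Otherwise it lies on the line through these two types, which is $L$. So all types would lie on $L$.

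Rigid policies have bounded size. Fix an agent $x$ and a type $t$, and choose $y$ with $\tau(x,y)\ne t$. Let $z,z'$ be distinct agents with $\tau(x,z)=\tau(x,z')=t$. Then $\tau(z,z')=t$. The triple $x,y,z$ is rainbow, so $\tau(y,z)\ne t$. Hence $y,z,z'$ is rainbow, and $\tau(y,z)\ne\tau(y,z')$. Thus at most $|R|$ agents have type $t$ with $x$, and there are at most $1+|R|^2$ agents in all.

Fix a rigid policy on a set $X$ of maximum size. In an $R$-policy extending it, call an agent $v\notin X$

- a *twin of $x\in X$* if $\sigma(v,z)=\sigma(x,z)$ for all $z\in X\setminus\{x\}$;
- *external* if $\sigma(v,z)$ is the same for all $z\in X$.

**Claim 1.** *Every $v\notin X$ is a twin or is external.*

*Proof.* By maximality, some triple $v,x,y$ with $x,y\in X$ has exactly two types. After possibly exchanging $x$ and $y$, we have $t:=\tau(v,x)\ne\tau(x,y)$, and $\tau(v,y)$ equals one of these two types. Let $L$ be the line through them. By $(*)$, choose $y_0\in X$ with $\tau(x,y_0)$ not on $L$. Let $L_0$ be the line through $t$ and $\tau(x,y_0)$. The lines $L$ and $L_0$ share only $t$.

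*Case 1: $\tau(v,y)=t$.* Let $z\in X\setminus\{x\}$ have $\tau(x,z)$ off $L$. Then $x,y,z$ is rainbow, and its line meets $L$ only in $\tau(x,y)$. So $\tau(y,z)$ is also off $L$. The line through $t,\tau(x,z)$ differs from the line through $t,\tau(y,z)$, since a common line would contain $\tau(x,y)$ and equal $L$. Both lines contain $\tau(v,z)$, so $\tau(v,z)=t$.

This applies to $y_0$, so the argument can be repeated with $y_0,L_0$ in place of $y,L$. Hence $\tau(v,z)=t$ whenever $\tau(x,z)\ne t$. By symmetry, the same holds whenever $\tau(y,z)\ne t$. By rigidity, no $z\in X$ has type $t$ with both $x$ and $y$. So $v$ has type $t$ with all of $X$.

If $\sigma(v,z)=-\sigma(v,z')$, then (1) gives $\tau(z,z')=t$. It follows that $\sigma(v,x)=\sigma(v,y)$. Every other $z\in X$ has a type other than $t$ with $x$ or with $y$, so $\sigma(v,z)$ is also this pattern. Thus $v$ is external.

*Case 2: $\tau(v,y)=\tau(x,y)$.* Let $z\in X\setminus\{x\}$ have $\tau(x,z)\ne\tau(x,y)$. Then $x,y,z$ is rainbow; call its line $L_z$. The triple $v,y,z$ shows that $\tau(v,z)$ lies on $L_z$.

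If $\tau(x,z)$ is off $L$, then $t$ is off $L_z$. The triple $v,x,z$ puts $\tau(v,z)$ on the line through $t$ and $\tau(x,z)$. That line meets $L_z$ only in $\tau(x,z)$, so $\tau(v,z)=\tau(x,z)$.

Again this applies to $y_0$, and we can repeat the argument with $y_0,L_0$. Hence $\tau(v,z)=\tau(x,z)$ whenever $\tau(x,z)\ne t$. If $\tau(x,z)=t$, then $L_z$ is $L$ in the first argument and $L_0$ in the second. So $\tau(v,z)=t$ in this case too.

It remains to compare signs. If $\sigma(v,z)=-\sigma(x,z)$, then $z$ is between $x$ and $v$ in every round, and $\tau(x,z)=t$. This excludes $z=y$, so $\sigma(v,y)=\sigma(x,y)$. Thus $y$ is on the same side of $x$ and $v$ in every round. For any such $z$, this gives $\tau(y,z)=\tau(y,x)\ne t$, contrary to rigidity. Hence $v$ is a twin of $x$. ∎

The alternatives in Claim 1 exclude one another, even if the pattern from $v$ to one agent $x'\in X$ is ignored. To see this, take distinct $x,y\in X$. By $(*)$, at least two agents $z$ have $\tau(x,z)\ne\tau(x,y)$. For both, rigidity gives $\tau(x,z)\ne\tau(y,z)$, and at least one of them is not $x'$. This distinguishes twins of $x$ from twins of $y$. Also, at least two types at $x$ remain when $x'$ is ignored. This distinguishes twins of $x$ from external agents.

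We may therefore define the *home* $h(v)$ to be $x$ when $v=x\in X$ or $v$ is a twin of $x$.

**Claim 2.** *If $u,v$ have different homes, then $\sigma(v,u)=\sigma(h(v),h(u))$. An external agent has the same pattern to all agents that have homes.*

*Proof.* Let $u$ have a home, and let $v$ have a different home or be external. If either agent is in $X$, the statement follows from the definitions. Otherwise, replace $h(u)$ by $u$ in $X$. This gives an isomorphic rigid policy, to which Claim 1 also applies. By the preceding paragraph, $v$ falls under the same alternative for both policies. This determines $\sigma(v,u)$ as claimed. ∎

In particular, an agent lying between two agents with homes, in some round, has a home. For agents with homes, $u<_i v$ implies $h(u)\le_i h(v)$.

For nonempty $\Lambda\subseteq X$, let $\operatorname{hull}(\Lambda)$ consist of the agents of $X$ that, in every round, lie weakly between the first and last members of $\Lambda$.

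**Claim 3.** *There is a rainbow triple $T\subseteq X$ such that $\operatorname{hull}(\Lambda)=\Lambda$ for every nonempty $\Lambda\subseteq T$.*

*Proof.* Rainbow triples exist by $(*)$. Each member of such a triple is in the middle in some round, since otherwise it would have the same pattern to the other two. Each member is therefore also first or last in some round.

Choose a rainbow triple $T=\{a,b,c\}$ with the smallest hull, and suppose $x\in\operatorname{hull}(T)\setminus T$. Since $\tau(a,b)\ne\tau(a,c)$, we may assume $\tau(a,x)\ne\tau(a,b)$. Then $\{a,b,x\}$ is rainbow, and its hull lies in that of $T$. Its hull omits $c$, as a round in which $c$ is first or last in $T$ shows. This contradicts minimality, so $\operatorname{hull}(T)=T$. Each member of $T$ is first or last in some round, so it is outside the hull of the other two. ∎

Write $T=\{x_0,x_1,x_2\}$, with indices modulo 3. Let $\sigma(x_0,x_2)=r$, $\sigma(x_0,x_1)=r^B$ and $\sigma(x_1,x_2)=r^C$. By (1) and closedness, $\rho=r^{B\cup C}$ lies in $R$. The middle agent is $x_0$ in the rounds of $B$, $x_2$ in the rounds of $C$, and $x_1$ in the others. In each case, $\rho_i=+$ exactly when round $i$ orders $T$ as a cyclic shift of $x_0,x_1,x_2$.

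Reverse rounds so that $\rho$ is all plus. This affects neither homes nor hulls. Every round now orders $T$ as a cyclic shift, and all three shifts occur because each agent is sometimes in the middle. For each $j$ modulo 3, choose a round $i_j$ in which
$$x_j<x_{j+1}<x_{j+2}.$$

Given a 3-SAT formula, we build the following system.

**Agents:** The set $X$; two guards $x^-,x^+$ for each $x\in T$; six agents $y_0,\dots,y_5$ for each variable $y$; and one agent $c$ for each clause $c$.

**Frame arcs:** In the policy on $X$, substitute for each $x\in T$ the block $x^-,x,x^+$, in this order in every round. Impose all comparisons of the resulting policy as arcs.

**List arcs:** Give $y_j$ the list $\{x_j,x_{j+1}\}$, and give each clause agent the list $T$. Suppose $v$ has list $\Lambda$, whose first and last members in round $i$ are $a$ and $b$. Add the arcs $a^-\to v$ and $v\to b^+$ in round $i$.

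**Variable arcs:** For $0\le j\le4$, add $y_{j+1}\to y_j$ in rounds $i_{j+1}$ and $i_{j+2}$.

**Clause arcs:** Number the literals of each clause $c$ by $j=0,1,2$. If literal $j$ is on the variable $y$, choose $l\in\{j,j+3\}$ even if the literal is positive and odd if it is negative. Add $y_l\to c$ in round $i_j$.

Suppose this system has an $R$-solution. The guards of $x$ have home $x$. By Claims 2 and 3, every variable agent and clause agent has a home in its list. Call $y_j$ *low* if its home is $x_j$, and *high* if its home is $x_{j+1}$.

The variable arcs require $h(y_{j+1})\le h(y_j)$ in two rounds.

- In round $i_{j+1}$ the order is $x_{j+1}<x_{j+2}<x_j$. The inequality says exactly that if $y_j$ is high, then $y_{j+1}$ is low.
- In round $i_{j+2}$ the order is $x_{j+2}<x_j<x_{j+1}$. The inequality says exactly that if $y_j$ is low, then $y_{j+1}$ is high.

So $y_0,\dots,y_5$ alternate between low and high. Set $y$ to true when $y_0$ is low. The agent $y_l$ chosen for a literal is then low exactly when that literal is true.

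The clause arc for literal $j$ requires $h(y_l)\le_{i_j}h(c)$. Since $h(y_l)\in\{x_j,x_{j+1}\}$, this says exactly that if $h(c)=x_j$, then $y_l$ is low. Every clause agent has a home in $T$, so every clause has a true literal.

Conversely, take a satisfying assignment. Choose alternating homes for the variable agents accordingly, and give each clause agent a home $x_j$ for which its literal $j$ is true. All the inequalities between homes above then hold.

In the policy on $X$, substitute for each $x\in T$ a block with the following order in every round: first $x^-$ and $x$, then the variable agents with home $x$ by decreasing subscript, then the clause agents with home $x$, and finally $x^+$. Break ties in the same way in every round. Since the all-plus pattern belongs to $R$, this is an $R$-policy.

The frame arcs and list arcs hold by construction. A variable arc or clause arc between two blocks holds by the inequality between the homes. Within a block, it holds by the chosen order. The system therefore has an $R$-solution.

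The set $X$ depends only on $R$, so the reduction takes polynomial time. Lemma 3 completes the proof. ∎
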